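# The noise threshold for symbolic recovery of polynomial evolution equations

Claude

*Autonomous unpublished manuscript*

## Abstract

Data-driven methods search large libraries of candidate terms for a governing equation, and their output is meaningful only if the data single out one equation. Existing tests can certify this from noisy measurements, but they do not predict how much noise a given library tolerates. We determine this noise level for polynomial evolution equations in $n$ space dimensions. For nondegenerate equations of order at least two and almost all coefficients and data, an analytic solution identifies its equation in a library of $N$ monomials from $O(N^{1/(n+1)}\log N)$ correct digits. When there are more than $n+1$ features, order $N^{1/(n+1)}$ digits are also necessary. Finite differences and a singular value decomposition attain the upper bound. Behind this result is an exact formula for the growth exponent of vanishing orders at a generic point, valid in every dimension. It also gives the threshold for first-order equations, which can be different.

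## 1 Introduction

Symbolic methods learn a differential equation by selecting its terms from a library, usually of monomials in the solution and its derivatives (Brunton et al., 2016; Rudy et al., 2017). Scholl et al. (2023) characterized when exact data determine the equation, and Hauger, Scholl and Kutyniok (2024) developed tests for noisy data. Their test NR-FRanCo compares the ratio $\rho$ of the smallest to the largest singular value of a feature matrix with an error bound. The admissible noise is therefore governed by the size of $\rho$, which they leave open. Boullé et al. (2026a,b) show that exact identifiability holds for almost every input or for none, and they name quantitative stability as a next step. Numerically, $\rho$ deteriorates as the degree of the library grows (Feng et al., 2026).

We determine the rate of this deterioration. Consider a nondegenerate polynomial equation of order at least two in $n$ space dimensions, and the library of all $N$ monomials of degree at most $D$ in $k>n+1$ features. For almost all coefficients and data, an analytic solution satisfies

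$$
\exp\big(-CN^{1/(n+1)}\log N\big)\le\rho\le\exp\big(-cN^{1/(n+1)}\big)
$$

on a fixed observation window as $D\to\infty$ (Theorems 2 and 3). The exponent depends neither on the equation nor on the features. Time counts as a full dimension, although all the randomness lies in the initial data. Theorem 4 shows that the same scale separates successful recovery from the failure of every algorithm. For arbitrary polynomial equations, $N^{1/(n+1)}$ is replaced by $D^\mu$, with a rational exponent $\mu$ given by Theorem 1.

## 2 Background

We first fix the equations and the notion of uniqueness. Let $n\ge1$, $m=n+1$, $z=(t,x)$ and $K=[0,\ell]^m$. We consider smooth solutions $u:K\to\mathbb R^d$ of

$$
\partial_tu=F\big(\theta,(\partial_x^\alpha u)_{|\alpha|\le q}\big).\tag{1}
$$

The components of $F$ are polynomials with rational coefficients, and $\theta$ is a finite, possibly empty, vector of real parameters. The *features* $G=(g_1,\dots,g_k)$ are algebraically independent polynomials with rational coefficients in the spatial derivatives of $u$, for example $k$ distinct derivatives. Let $\mathcal P_D$ be the space of real polynomials of degree at most $D$ in $k$ variables, with the Euclidean norm of the coefficients, and let $N=\dim\mathcal P_D$.

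**Definition 1 (Uniqueness, after Scholl et al., 2023).** The PDE is *unique in degree $D$* if $P(G)\not\equiv0$ on $K$ for every nonzero $P\in\mathcal P_D$.

In this case at most one law $\partial_tu=F_*(G)$ of degree at most $D$ fits $u$. For a mesh size $h$, put

$$
\Gamma=h\mathbb Z^m\cap[0,\ell/2]^m,\qquad \Theta_D=\big(G(z)^\gamma\big)_{z\in\Gamma,\ |\gamma|\le D},\qquad \rho(\Theta_D)=\frac{\sigma_{\min}(\Theta_D)}{\sigma_{\max}(\Theta_D)},
$$

where $\sigma_{\min}(\Theta_D)=\min_{\|P\|=1}\|\Theta_DP\|$.

The Jacobian criterion of Scholl et al., and its noisy version NR-JRC, certify all degrees at once when the Jacobian $J_G$ has rank $k$. This requires $k\le m$, so it already fails for $G=(u,u_x,u_{xx})$ in one space dimension. Our interest is the case $k>m$. For ODEs, Shumaylov et al. (2025) obtain uniqueness from chaos, and stability for a fixed library.

The closest estimates for growing degree come from transcendence theory. Coman and Poletsky (2003) and Kadyrov and Lawrence (2014) found how small a normalized polynomial can be on exponential curves, and Brudnyi (2016) treats graphs of entire maps. Zero estimates along trajectories of vector fields are due to Nesterenko (1996), among others; see Binyamini and Salant (2026) for recent work. In arbitrary dimension, Izumi (2011) proved that the vanishing order at a generic point grows with exponent at most $k$. Applied to the initial data alone, such an exponent would ignore the time evolution. Theorem 1 replaces Izumi's bound by an exact value.

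Some assumption on the solution is needed, since a travelling wave satisfies a polynomial relation among its derivatives. The *data* of a solution are the parameters $\theta_i$, of weight $1$, and the numbers $\partial_x^\alpha u_l(0)$, of weight $1+|\alpha|$.

**Definition 2 (Diffuse data).** Random data are *diffuse* if, for some $\kappa>0$, they can be listed as $y_1,y_2,\dots$, with weights $w_1,w_2,\dots$, so that each $y_i$ has a conditional density given $y_1,\dots,y_{i-1}$ that is bounded by $(2w_i)^{\kappa w_i}$.

Section 4 shows that standard Gaussian initial conditions are diffuse. If $\theta$ is absent, our results hold for every equation with rational coefficients. Giving $\theta$ a bounded density covers Lebesgue-almost all real coefficients.

We call $u$ *Gevrey-$s$*, for $s\ge1$, if for some $R\ge1$ its components have finite norm

$$
\|f\|_R=\sum_\beta\frac{\sup_K|\partial^\beta f|}{R^{|\beta|}\beta!^s}.
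$$

The case $s=1$ is analyticity near $K$. By the Leibniz rule this norm is submultiplicative. After enlarging $R$ we therefore have

$$
\|P(G)\|_R\le e^{CD}\|P\|\qquad(P\in\mathcal P_D).\tag{2}
$$

The constants $c,C>0$ may depend on the equation, the features and the solution, but never on $D$ or $h$.

## 3 Methods

Subsection 3.1 collects two estimates on singular values and finite differences. Subsection 3.2 determines how many derivatives separate the terms of a library, and Subsection 3.3 evaluates the resulting exponent for PDEs. We then bound $\rho$ in Subsection 3.4 and derive the noise threshold in Subsection 3.5.

### 3.1 Singular Values and Finite Differences

A lower bound on a determinant usually says little about the smallest singular value. For polynomial libraries it says much more, because one approximate relation produces many others. The idea of multiplying a relation by monomials goes back to Siegel (1929).

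**Lemma 1.** Let $N'=\dim\mathcal P_{2D}$, and let $B:\mathcal P_{2D}\to\mathbb R^{N'}$ be linear with $\|B\|\le M$. Suppose that $P\in\mathcal P_D$, $\|P\|=1$, and $\|B(PQ)\|\le\eta M\|Q\|$ for all $Q\in\mathcal P_D$. Then

$$|\det B|\le(4^{kD}\eta)^NM^{N'}.$$

*Proof.* The Mahler measure $\mathsf M$ is multiplicative and satisfies $\mathsf M(Q)\le\|Q\|\le2^{k\deg Q}\mathsf M(Q)$ (Mahler, 1962). Hence

$$
\|PQ\|\ge4^{-kD}\|P\|\|Q\|\qquad(P,Q\in\mathcal P_D).\tag{3}
$$

So $B$ has norm at most $4^{kD}\eta M$ on the $N$-dimensional space $P\mathcal P_D$. By the min–max principle, $N$ of its singular values obey this bound. The others are at most $M$. ∎

For an order $J\ge2$ and a step $h'$, let $\Delta^\beta f(z)$ be the derivative $\partial^\beta$ at $z$ of the tensor Lagrange interpolant of $f$ on $z+h'\{0,\dots,J\}^m$.

**Lemma 2.** There are $\kappa_0,C>0$, depending only on $m,s,R,\ell$, with the following property. Let $\frac12\kappa_0J^{-s}\le h'\le\kappa_0J^{-s}$, $1\le T\le J$, $|\beta|\le T$ and $z\in[0,\ell/2]^m$. Then $Jh'\le\ell/2$, the absolute values of the weights of $\Delta^\beta$ sum to at most $4^{mJ}J^{CT}$, and

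$$|\partial^\beta f(z)-\Delta^\beta f(z)|\le2^{-J}J^{CT}\|f\|_R.$$

*Proof.* Take $\kappa_0\le\min(1,\ell/2)$ and consider one variable first. On the complex unit circle, the $i$-th Lagrange polynomial for the nodes $0,\dots,J$ is bounded by $(J+1)\binom Ji$. By Cauchy's estimate, the absolute weights for the derivative of order $b$ sum to at most $b!\,h'^{-b}4^J$. Taking products gives the bound on the weights.

By Rolle's theorem, the $b$-th derivative of the interpolation error has $J+1-b$ zeros. It is therefore bounded by

$$
\frac{(Jh')^{J+1-b}}{(J+1-b)!}\sup|f^{(J+1)}|\le e^Jh'^{\,J+1-b}\sup|f^{(J+1)}|.
$$

In $m$ variables, replace derivatives by differences one coordinate at a time. Since $(J+1)!\le J^{J+1}$, the total error is at most $(4^meR\kappa_0)^JJ^{CT}\|f\|_R$. Now require $4^meR\kappa_0\le1/2$. ∎

If $h\le\kappa_0J^{-s}$, some integer multiple of $h$ is an admissible step $h'$.

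### 3.2 Vanishing Orders

In this subsection, $\Omega$ is any field of characteristic zero with commuting derivations $\delta_1,\dots,\delta_m$. The elements $g_1,\dots,g_k\in\Omega$ are algebraically independent over the constants of $\Omega$. Let $\tau(D)$ be the least $T$ for which the matrix

$$
\big(\delta^\beta g^\gamma\big)_{|\beta|\le T,\ |\gamma|\le D}\tag{4}
$$

has linearly independent columns over $\Omega$.

The derivations act on $\Omega[X]=\Omega[X_1,\dots,X_k]$ through the coefficients. Put $\mathfrak m=(X_1-g_1,\dots,X_k-g_k)$. For a nonzero prime ideal $\mathfrak p\subset\mathfrak m$, let $E$ be the fraction field of $\Omega[X]/\mathfrak p$. Let $r(\mathfrak p)$ be the dimension of the $E$-span of the vectors

$$(\delta_1f,\dots,\delta_mf)\bmod\mathfrak p,\qquad f\in\mathfrak p.$$

Geometrically, $\mathfrak p$ describes an algebraic variety through the point $g$ that varies with the base point. Its height $\operatorname{ht}\mathfrak p$ is the codimension of this variety, and $r(\mathfrak p)$ counts the directions in which it moves. Define

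$$
\mu=\max_{0\ne\mathfrak p\subset\mathfrak m}\frac{\operatorname{ht}\mathfrak p}{r(\mathfrak p)}.\tag{5}
$$

We will see that $1\le r(\mathfrak p)\le\min(m,\operatorname{ht}\mathfrak p)$, so $\mu$ is a rational number in $[1,k]$. The choice $\mathfrak p=\mathfrak m$ gives $\mu\ge k/\operatorname{rank}J_G$, where $J_G=(\delta_jg_i)$.

**Theorem 1.** There is $c>0$ such that, for all $D\ge1$,

$$cD^\mu\le\tau(D)\le km\,D^\mu.$$

The proof uses the chain of ideals from the zero estimate of Philippon (1986). In place of a group action it uses differentiation with respect to the base point, as do Ein, Küchle and Lazarsfeld (1995) and Izumi (2011). The following lemma supplies both bounds.

Fix $\mathfrak p$ and write $r=r(\mathfrak p)$. Let $\mathcal O=\Omega[X]_{\mathfrak p}$, with maximal ideal $\mathfrak n$, and define the ideals

$$\mathfrak q_T=\{f\in\mathcal O:\delta^\beta f\in\mathfrak n\text{ for all }|\beta|<T\}.$$

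**Lemma 3.** We have $1\le r\le\operatorname{ht}\mathfrak p$. After renumbering the derivations, for every $T\ge0$ the map

$$
\mathfrak q_T\longrightarrow E^{\binom{T+r-1}{r-1}},\qquad f\longmapsto(\delta^\beta f\bmod\mathfrak n)_{\beta\in\mathbb N^r,\ |\beta|=T}\tag{6}
$$

is $\mathcal O$-linear and surjective, with kernel $\mathfrak q_{T+1}$.

*Proof.* The map $f\mapsto(\delta_jf\bmod\mathfrak n)_j$ is $\mathcal O$-linear on $\mathfrak n$ and factors through $\mathfrak n/\mathfrak n^2$. Hence $r\le\operatorname{ht}\mathfrak p$.

If $r=0$, every $\delta_j$ preserves $\mathfrak p$. Take a nonzero element of $\mathfrak p$ with the fewest monomials and with one coefficient equal to $1$. Its derivatives have fewer monomials, so they vanish. It thus has constant coefficients and vanishes at $g$, a contradiction.

Renumber so that $\delta_1,\dots,\delta_r$ already have rank $r$, and define $\mathfrak q'_T$ like $\mathfrak q_T$ using only these derivations. For each $l>r$ there are $\lambda_j\in\mathcal O$ such that $Y=\delta_l-\sum_{j\le r}\lambda_j\delta_j$ preserves $\mathfrak n=\mathfrak q'_1$.

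We claim that $Y$ preserves every $\mathfrak q'_T$. Assume this for $T$, and let $f\in\mathfrak q'_{T+1}$. Then $Yf\in\mathfrak n$, and for $i\le r$,

$$\delta_iYf=Y\delta_if-\sum_{j\le r}(\delta_i\lambda_j)\,\delta_jf\in\mathfrak q'_T.$$

Hence $Yf\in\mathfrak q'_{T+1}$, which proves the claim. It follows that $\delta_l\mathfrak q'_{T+1}\subset\mathfrak q'_T$ for all $l\le m$. Therefore $\mathfrak q'_T=\mathfrak q_T$, and the kernel of (6) is $\mathfrak q_{T+1}$.

Linearity follows from the Leibniz rule. Finally, choose $f_1,\dots,f_r\in\mathfrak n$ such that $(\delta_if_j)_{i,j\le r}$ is the identity matrix modulo $\mathfrak n$. For $|\beta|=T$, the product $f^\beta$ lies in $\mathfrak q_T$ and is mapped to $\beta!$ times the $\beta$-th basis vector. So (6) is surjective. ∎

*Proof of Theorem 1.* For $P=\sum P_\gamma X^\gamma\in\Omega[X]$, put $[P]_\beta=\sum P_\gamma\,\delta^\beta g^\gamma$. Then $[P]_0=P(g)$ and

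$$\delta_j[P]_\beta=[\delta_jP]_\beta+[P]_{\beta+e_j}.$$

By induction on $T$, the conditions $[P]_\beta=0$ for all $|\beta|\le T$ are equivalent to

$$
\delta^\beta P\in\mathfrak m\quad\text{for all }|\beta|\le T.\tag{7}
$$

Thus $\tau(D)>T$ exactly when a nonzero $P$ of degree at most $D$ satisfies (7).

*Upper bound.* Let $S\ge1$ be an integer, and suppose that such a $P$ exists for $T=kS$. For $0\le j\le k$, let $\mathfrak a_j\subset\mathfrak m$ be generated by the polynomials $\delta^\beta P$ with $|\beta|\le jS$. Let $c_j$ be the least height of a prime between $\mathfrak a_j$ and $\mathfrak m$. Since $1\le c_0\le\dots\le c_k\le k$, we have $c_j=c_{j+1}$ for some $j<k$. Choose a prime $\mathfrak p$ of this height with $\mathfrak a_{j+1}\subset\mathfrak p\subset\mathfrak m$. It is then a minimal prime of $\mathfrak a_j$.

The generators of $\mathfrak a_j$ have degree at most $D$, so Bézout's inequality gives

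$$\operatorname{length}(\mathcal O/\mathfrak a_j\mathcal O)\le D^{\operatorname{ht}\mathfrak p}.$$

Indeed, adjoin to the ground field $k-\operatorname{ht}\mathfrak p$ variables that are algebraically independent modulo $\mathfrak p$. Then $\operatorname{ht}\mathfrak p$ general linear combinations of the generators have $\mathfrak p$ as an isolated zero. Its multiplicity is at most the product of their degrees (Fulton, 1998, §12.3).

On the other hand, $\delta^\beta\mathfrak a_j\subset\mathfrak a_{j+1}\subset\mathfrak p$ for $|\beta|\le S$. Hence $\mathfrak a_j\mathcal O\subset\mathfrak q_{S+1}$, and Lemma 3 yields

$$
\Big(1+\frac Sm\Big)^r\le\binom{S+r}r=\operatorname{length}(\mathcal O/\mathfrak q_{S+1})\le D^{\operatorname{ht}\mathfrak p}\le D^{\mu r}.
$$

This fails for $S=\lfloor m(D^\mu-1)\rfloor+1\le mD^\mu$. Therefore $\tau(D)\le kmD^\mu$.

*Lower bound.* Let $\mathfrak p$ attain the maximum in (5). The polynomials of degree at most $D$ span an $\Omega$-space of dimension at most $CD^{k-\operatorname{ht}\mathfrak p}$ modulo $\mathfrak p$. The derivations do not raise the degree. Applying (6) successively, membership in $\mathfrak q_T$ therefore imposes at most $CT^rD^{k-\operatorname{ht}\mathfrak p}$ linear conditions on these polynomials.

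For $T=\lfloor cD^\mu\rfloor$ and small $c$, this number is less than $D^k/k!$. So some nonzero $P$ of degree at most $D$ satisfies $\delta^\beta P\in\mathfrak p\subset\mathfrak m$ for all $|\beta|<T$. Hence $\tau(D)\ge T$. Since also $\tau(D)\ge1$, the bound follows after decreasing $c$. ∎

**Corollary 1.** Let $g_1,\dots,g_k$ be algebraically independent holomorphic functions on a connected open set in $\mathbb C^m$. Outside a countable union of proper analytic subsets, the largest vanishing order of $P(g)$, over nonzero $P$ of degree at most $D$, lies between $cD^\mu$ and $kmD^\mu$ for all $D$. In particular, Izumi's transcendency index at such points is the rational number $\mu$.

*Proof.* Let $\Omega$ be the field of meromorphic functions. For each $D$, remove the zero set of one nonzero maximal minor of (4) with $T=\tau(D)$. At the remaining points the largest vanishing order equals $\tau(D)$. ∎

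### 3.3 PDEs of Order at Least Two

We return to (1). Introduce indeterminates $a_{l,\alpha}$ for $\partial_x^\alpha u_l$, treat $\theta$ as a vector of indeterminates, and put $\Omega=\mathbb Q(\theta)(a_{l,\alpha})$. Define commuting derivations over $\mathbb Q(\theta)$ by

$$
\delta_ja_{l,\alpha}=a_{l,\alpha+e_j}\quad(1\le j\le n),\qquad\delta_0a_{l,\alpha}=\delta_1^{\alpha_1}\cdots\delta_n^{\alpha_n}F_l.
$$

The constants of $\Omega$ are $\mathbb Q(\theta)$, because $\delta_1$ introduces a new variable into every other element. So Theorem 1 applies to the features. From now on, $\tau$ and $\mu$ refer to this field. They depend only on $F$ and $G$.

We call (1) *nondegenerate* if its principal symbol

$$A(\xi)=\Big(\sum_{|\alpha|=q}\frac{\partial F_l}{\partial a_{l',\alpha}}\,\xi^\alpha\Big)_{l,l'}$$

satisfies $\det A\not\equiv0$. Every scalar equation of exact order $q$ is nondegenerate.

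**Theorem 2.** If (1) is nondegenerate and $q\ge2$, then for every choice of features,

$$\mu=\max\Big(1,\frac k{n+1}\Big).$$

*Proof.* We have $\mu\ge1$ and $\mu\ge k/m$. It therefore suffices to show that $r(\mathfrak p)<m$ implies $\operatorname{ht}\mathfrak p=r(\mathfrak p)$. We use Lie derivatives of differentials, in the manner of Ax (1971). A bar denotes the image in $E$.

*A derivation that fixes the point $\bar X$.* Since $r(\mathfrak p)<m$, there is a nonzero $\lambda\in E^m$ with $\sum_j\lambda_j\overline{\delta_jf}=0$ for all $f\in\mathfrak p$. Thus $f\mapsto\sum_j\lambda_j\overline{\delta_jf}$ descends to a derivation $Y$ of $E$. It agrees with $\sum_j\lambda_j\delta_j$ on $\Omega$ and satisfies $Y\bar X_i=0$.

*A space of differentials.* We work with the Kähler differentials of $E$ over $\mathbb Q(\theta)$. Algebraically independent elements have $E$-linearly independent differentials. This applies to the $a_{l,\alpha}$. It also applies to the $\bar X_i$, because a polynomial over $\mathbb Q(\theta)$ that lies in $\mathfrak p$ vanishes at $g$ and is therefore zero.

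Abbreviate $(l,\alpha)$ by $I$. For a finite sum $\omega=\sum\omega_I\,da_I$, put $\omega(\delta_j)=\sum\omega_I\,\delta_ja_I$. Define

$$
\mathcal N=\big\{\omega\in\operatorname{span}_E(d\bar X_i)\cap\operatorname{span}_E(da_I):\ \omega(\delta_j)=0\text{ for all }j\big\}.
$$

For $f\in\mathfrak p$, differentiating the identity $\bar f=0$ gives

$$
\omega_f:=\sum_I\overline{\partial f/\partial a_I}\;da_I=-\sum_i\overline{\partial f/\partial X_i}\;d\bar X_i,\qquad\omega_f(\delta_j)=\overline{\delta_jf}.
$$

By the Jacobian criterion, the forms $\omega_f$ span a space of dimension $\operatorname{ht}\mathfrak p$. On this space the map $\omega\mapsto(\omega(\delta_j))_j$ has rank $r(\mathfrak p)$, and its kernel lies in $\mathcal N$. It remains to prove that $\mathcal N=0$.

*Invariance.* The Lie derivative is given by $\mathcal L_Y(f\,df')=Y(f)\,df'+f\,d(Yf')$. It preserves $\operatorname{span}_E(d\bar X_i)$. For $\omega\in\mathcal N$, the terms $\omega(\delta_j)\,d\lambda_j$ vanish, so

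$$
\mathcal L_Y\omega=\sum_IY(\omega_I)\,da_I+\sum_j\lambda_j\sum_I\omega_I\,d(\delta_ja_I).\tag{8}
$$

This lies in $\operatorname{span}_E(da_I)$. Since the $\delta_j$ commute, $(\mathcal L_Y\omega)(\delta_j)=Y(\omega(\delta_j))=0$. Hence $\mathcal L_Y\mathcal N\subset\mathcal N$.

*Growth of the order.* Let $0\ne\omega\in\mathcal N$. Its order $\nu$ is the largest $|\alpha|$ with some $\omega_{l,\alpha}\ne0$. Its symbol is the nonzero row vector

$$\sigma(\xi)=\Big(\sum_{|\alpha|=\nu}\omega_{l,\alpha}\xi^\alpha\Big)_l.$$

If $\lambda_0\ne0$, then (8) and $q\ge2$ show that the part of $\mathcal L_Y\omega$ of order $\nu+q$ has symbol $\lambda_0\sigma(\xi)A(\xi)$. This is nonzero by nondegeneracy. If $\lambda_0=0$, the part of order $\nu+1$ has the nonzero symbol $(\sum_{j\ge1}\lambda_j\xi_j)\sigma(\xi)$.

In both cases $\mathcal L_Y$ strictly raises the order. But $\dim\mathcal N\le k$, so the order is bounded on $\mathcal N$. Hence $\mathcal N=0$. ∎

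### 3.4 Polynomial Libraries

To pass from nonvanishing to size, we need a lower bound for polynomials in diffuse data.

**Lemma 4.** Let $y$ be diffuse, and let $W$ be a nonzero polynomial with integer coefficients and weighted degree at most $w\ge2$. Then

$$\mathbb P\big(|W(y)|<w^{-Cw}\big)\le w^{-2},$$

where $C$ depends only on $\kappa$.

*Proof.* Suppose that $W=W_p$ involves only $y_1,\dots,y_p$. Recursively, let $d_i$ be the degree of $W_i$ in $y_i$, and let $W_{i-1}$ be its leading coefficient in that variable. Then $W_0$ is a nonzero integer and $\sum d_iw_i\le w$.

Put $r_i=\frac12w^{-3}(2w)^{-\kappa w_i}$, and condition on values $y_1,\dots,y_{i-1}$ with $W_{i-1}\ne0$. We have $|W_i|\ge|W_{i-1}|r_i^{d_i}$ unless $y_i$ lies within $r_i$ of one of $d_i$ complex roots. That event has conditional probability at most $d_iw^{-3}$. Thus, with probability at least $1-w^{-2}$,

$$|W|\ge\prod_ir_i^{d_i}\ge(2w^3)^{-w}(2w)^{-\kappa w}.\qquad∎$$

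From now on, put $L=D^\mu\log D$.

**Theorem 3.** Consider any equation (1) and any features.

(a) If the data are diffuse, then almost surely every Gevrey-$s$ solution with these data satisfies

$$\rho(\Theta_D)\ge\exp(-CD^\mu\log D)$$

for all large $D$ and all mesh sizes $e^{-D}\le h\le cL^{-s}$.

(b) If $\mu>1$, every analytic solution satisfies

$$\rho(\Theta_D)\le\exp(-cD^\mu)$$

for all large $D$ and every mesh size. If the solution is entire of finite order, then $\rho(\Theta_D)\le\exp(-cD^\mu\log D)$.

In the situation of Theorem 2 with $k>n+1$, we have $D^\mu\asymp N^{1/(n+1)}$. This gives the estimate stated in the introduction.

*Proof.* (a) *The determinant.* Put $T=\tau(2D)\le CD^\mu$ and $N'=\dim\mathcal P_{2D}\le2^kN$. Choose a set $\mathcal B$ of $N'$ multi-indices of length at most $T$ such that

$$W_D=\det\big(\delta^\beta g^\gamma\big)_{\beta\in\mathcal B,\ |\gamma|\le2D}\in\mathbb Q[\theta,a]$$

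is nonzero. Let $b$ be a common denominator of the coefficients of $F$ and $G$. Each $b\delta_j$ preserves $\mathbb Z[\theta,a]$ and raises weighted degrees by at most a constant. Hence $b^{N'(T+2D)}W_D$ has integer coefficients and weighted degree at most $CND^\mu$. Lemma 4 and the Borel–Cantelli lemma show that, almost surely,

$$
|W_D(y)|\ge e^{-CNL}\quad\text{for all large }D.\tag{9}
$$

*Derivatives at the origin.* Let $u$ be a Gevrey-$s$ solution whose data satisfy (9). Substituting $u$ turns $\delta_0,\dots,\delta_n$ into the partial derivatives. So $W_D(y)=\det B$, where

$$B(Q)=\big(\partial^\beta[Q(G)](0)\big)_{\beta\in\mathcal B}.$$

By (2), we have $|\partial^\beta[Q(G)](0)|\le e^{CL}\|Q\|$ for $Q\in\mathcal P_{2D}$ and $|\beta|\le T$.

Take any $P\in\mathcal P_D$ with $\|P\|=1$. Put $f=P(G)$ and $\eta=\max_{|\beta|\le T}|\partial^\beta f(0)|$. By the Leibniz rule, Lemma 1 applies with $M=e^{CL}$. Together with (9), it gives

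$$e^{-CNL}\le(4^{kD}\eta)^Ne^{CN'L}.$$

Since $N'\le2^kN$, we conclude that $\eta\ge e^{-C_1L}$, uniformly in $P$.

*The grid.* Apply Lemma 2 at the origin with $J=\lceil\Lambda L\rceil$, for a constant $\Lambda$ to be chosen. For large $D$ we have $T\le J$ and $J^{CT}\le e^{C_2L}$, with $C_2$ independent of $\Lambda$. If $h\le\kappa_0J^{-s}$, the stencil can be taken in $\Gamma$, and

$$e^{-C_1L}\le e^{C_2L}\Big(4^{mJ}\max_\Gamma|f|+2^{-J}e^{CD}\Big).$$

For large $\Lambda$, the second term is at most half of the left-hand side. Thus

$$
\sigma_{\min}(\Theta_D)\ge\min_{\|P\|=1}\max_\Gamma|P(G)|\ge e^{-CL}.\tag{10}
$$

Finally, $h\ge e^{-D}$ implies $|\Gamma|\le e^{CD}$, so $\sigma_{\max}(\Theta_D)\le e^{CD}$.

(b) Now put $T=\tau(D)\ge cD^\mu$. The rows of (4) with $|\beta|<T$ have rank less than $N$ over $\Omega$. This remains true after substituting the data of $u$. So there is $P\in\mathcal P_D$ with $\|P\|=1$ such that $f=P(G)$ vanishes to order at least $T$ at the origin.

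For $z\in K$, the function $\zeta\mapsto f(\zeta z)$ is holomorphic and bounded by $e^{CD}$ on a fixed simply connected neighbourhood of $[0,1]$. The Schwarz lemma gives $|f(z)|\le e^{CD}\vartheta^T$ for a fixed $\vartheta<1$. The constant column shows that $\sigma_{\max}(\Theta_D)\ge|\Gamma|^{1/2}$. Hence

$$\rho(\Theta_D)\le\max_K|f|\le\exp(-cD^\mu).$$

If $u$ is entire of finite order, then $|f|\le\exp(CD\varrho^{\,p})$ on the ball of radius $\varrho\ge1$, for some fixed $p>0$. The Schwarz lemma now gives $\max_K|f|\le\exp(CD\varrho^{\,p})(C/\varrho)^T$. Choose $\varrho^{\,p}=D^{\mu-1}$. ∎

The proof of (a) uses randomness only through (9). This property spreads along analytic families, which gives a quantitative counterpart of the zero-one law of Boullé et al. (2026b).

**Corollary 2.** Let $u_\lambda$, $\lambda\in[0,1]$, be solutions of (1) that are jointly analytic in $(\lambda,z)$ near $[0,1]\times K$. Suppose that the data of $u_0$ satisfy (9). Then for almost every $\lambda$,

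$$\rho(\Theta_D)\ge\exp(-CD^\mu\log^2D)$$

for all large $D$ and $e^{-D}\le h\le c/(L\log D)$.

*Proof.* We use Cartan's minimum modulus estimate (Levin, 1980, Chapter I). If $\phi$ is holomorphic on a fixed connected neighbourhood of $[0,1]$ and $|\phi|\le e^H|\phi(0)|$ there, then $|\phi|\ge\epsilon^{CH}|\phi(0)|$ on $[0,1]$ outside a set of measure $\epsilon$, for any $0<\epsilon<1/2$.

Let $\phi(\lambda)$ be $W_D$ evaluated at the data of $u_\lambda$. By (9) and Cauchy's estimates we may take $H=CNL$. The choice $\epsilon=D^{-2}$ and the Borel–Cantelli lemma give (9), with $L\log D$ in place of $L$, for almost every $\lambda$. The rest of the proof of (a) applies with the same replacement. ∎

### 3.5 The Noise Threshold

Suppose now that the true law belongs to the library, so that $F=F_*(G)$ for a fixed polynomial map $F_*$. We observe $\tilde u$ on $h\mathbb Z^m\cap K$, with $|\tilde u-u|\le\varepsilon$.

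**Theorem 4.**

(a) Let $u$ be a Gevrey-$s$ solution whose data satisfy (9), as diffuse data almost surely do. Let $D$ be large, $e^{-D}\le h\le cL^{-s}$, and

$$\varepsilon\le\exp(-CD^\mu\log D).$$

Then finite differences of order $O(L)$ produce a matrix $\tilde\Theta$ and an error bound $\varepsilon_\Theta\ge\|\tilde\Theta-\Theta_D\|_F$ with $\sigma_{\min}(\tilde\Theta)>\varepsilon_\Theta$. This certifies uniqueness in degree $D$. Least squares recovers the coefficients of $F_*$ with error at most $e^{-L}$.

(b) Let $q\ge2$ and $\mu>1$, and suppose that the features have order at most $q$. Let $u$ be any solution that is analytic near the origin and at whose data $\det A(\xi)\not\equiv0$. There is a fixed neighbourhood $K_0$ of the origin with the following property. For every large $D$, there are a law $F_D$ of degree at most $D$ and an analytic solution $v$ of $\partial_tv=F_D(G(v))$ on $K_0$ such that

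$$\sup_{K_0}|v-u|\le\exp(-cD^\mu),\qquad\|F_D-F_*\|\ge\exp(cD^\mu).$$

Thus, at noise level $\exp(-cD^\mu)$, the same measurements on $K_0$ are consistent with two distant laws. No algorithm can recover both, however many samples it receives.

*Proof.* (a) Take $J=\lceil\Lambda L\rceil$ and $\varepsilon\le2^{-J}4^{-mJ}$. Apply Lemma 2 to $\partial_tu$ and to the finitely many derivatives that occur in $G$. Their computed values on $\Gamma$ have error at most $CJ^C2^{-J}$. Hence the errors in $\tilde\Theta$ and in the computed vector $\tilde u_t$ have norm at most

$$\varepsilon_\Theta=e^{CD}2^{-J}.$$

By (10), a large $\Lambda$ ensures $\varepsilon_\Theta\le e^{-2L}\sigma_{\min}(\Theta_D)$. Weyl's inequality states that

$$|\sigma_{\min}(\tilde\Theta)-\sigma_{\min}(\Theta_D)|\le\varepsilon_\Theta.$$

It shows that $\sigma_{\min}(\tilde\Theta)>\varepsilon_\Theta$. Conversely, this observed inequality forces $\sigma_{\min}(\Theta_D)>0$, as in Hauger et al. (2024).

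The least-squares solution $\hat F$ satisfies $\hat F-F_*=\tilde\Theta^+(\tilde u_t-\tilde\Theta F_*)$, where $\tilde\Theta^+$ is the pseudoinverse. Therefore

$$\|\hat F-F_*\|\le\frac{(1+\|F_*\|)\,\varepsilon_\Theta}{\sigma_{\min}(\tilde\Theta)}\le e^{-L}$$

for large $D$.

(b) As in Theorem 3(b), there is $P$ of degree at most $D/2$, with $\|P\|=1$, such that

$$|P(G(u))|\le\eta:=\exp(-c'D^\mu)$$

on a fixed complex ball about the origin. Put $F_D=F_*+\eta^{-1/2}P^2e_1$, where $e_1$ is the first unit vector of $\mathbb R^d$. By (3), $\|F_D-F_*\|\ge\eta^{-1/2}4^{-kD}\ge\exp(cD^\mu)$.

We seek $v=u+\eta\phi$. The equation for $\phi$ is

$$
\partial_t\phi=\frac{F(u+\eta\phi)-F(u)}\eta+\eta^{-3/2}P\big(G(u+\eta\phi)\big)^2e_1.\tag{11}
$$

Regard the right-hand side as a holomorphic function of $z$ and of the variables $\partial_x^\alpha\phi$, $|\alpha|\le q$, on a fixed polydisc. There $|P(G(u+\eta\phi))|\le e^{CD}\eta$. The last term is thus at most $e^{CD}\eta^{1/2}$, which tends to zero because $\mu>1$. So the right-hand side converges uniformly to the linearization of $F$ at $u$.

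After a real linear change of $x$, the coefficient of $\partial_{x_1}^q\phi$ in this linearization is invertible at the origin. For large $D$, the implicit function theorem solves (11) for $\partial_{x_1}^q\phi$. The resulting right-hand sides are holomorphic and uniformly bounded on a fixed smaller polydisc.

Apply the Cauchy–Kovalevskaya theorem with zero Cauchy data on $x_1=0$. Its majorant proof gives a radius of convergence and a bound for $\phi$ that depend only on this polydisc and this uniform bound. Hence $|v-u|\le C\eta$ on a neighbourhood independent of $D$. ∎

## 4 Examples

In this section we exhibit diffuse data and compute $\mu$ for familiar equations. We take $d=1$ and rational coefficients when discussing data, and list the derivatives by increasing $|\alpha|$, then by increasing $\alpha_1$.

**Gaussian initial conditions.** Let $u(0,\cdot)$ be a smooth stationary Gaussian field with spectral measure $\nu$. Assume either that $\nu$ has a density bounded below on some cube, or that the field is periodic with $\nu(\{j\})\ge e^{-C(1+|j|)}$ for $j\in\mathbb Z^n$. The first case includes the squared-exponential kernel.

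The conditional variance of $\partial_x^\alpha u(0)$ has the form $\int|p|^2d\nu$. Here $p$ has degree $|\alpha|$, and its coefficient of $\xi^\alpha$ has modulus one. The difference of $p$ of order $\alpha$ and step $b$ has constant modulus $\alpha!\,b^{|\alpha|}$. Taking $b=c/(1+|\alpha|)$ in the first case and $b=1$ in the second bounds the variance below by $(2+|\alpha|)^{-C(1+|\alpha|)}$. So the data are diffuse, and Theorems 3(a) and 4(a) apply whenever the solution is Gevrey near the origin.

**Analytic solutions.** Every scalar equation of exact order $q\ge2$ has analytic solutions with diffuse data. After a rational linear change of $x$, choose a local analytic solution at whose data $\partial F/\partial a_{qe_1}\ne0$. Perturb its Cauchy data $\partial_t^i\partial_x^\alpha u(0)$, $\alpha_1<q$, by independent uniform variables in a small fixed interval. The Cauchy–Kovalevskaya theorem gives analytic solutions on a fixed box.

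By (1),

$$\partial_t^i\partial_x^\alpha u(0)=\Big(\frac{\partial F}{\partial a_{qe_1}}\Big)^ia_{\alpha+iqe_1}+\text{a function of earlier data}.$$

The only exception is $(i,\alpha)=(1,0)$, where the left-hand side is $F$, which is locally invertible in $a_{qe_1}$. This triangular relation bounds the conditional density of each $a_\alpha$ by $C^{1+|\alpha|}$. Both halves of Theorem 3 therefore apply.

For a linear equation with constant coefficients, one may instead take the $a_\alpha$ independent and uniform in $[-1,1]$. The solution is then entire of exponential type. If $\mu>1$, we get $\log(1/\rho)\asymp D^\mu\log D$, so the logarithm in Theorem 3(a) cannot be removed.

**Exponents.** Table 1 lists $\mu$ for $n=1$ and $G=(u,\partial_xu,\dots,\partial_x^{k-1}u)$ with $k\ge3$.

| | PDE | $\mu$ | Digits needed, up to $\log N$ |
|---|---|---|---|
| a) | $u_t=u_x$ | $k$ | $N$ |
| b) | $u_t=-uu_x$ | $k-1$ | $N^{1-1/k}$ |
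| c) | $u_t=u_{xx}-uu_x$ | $k/2$ | $N^{1/2}$ |
| d) | $u_t=-u_{xxx}-6uu_x$ | $k/2$ | $N^{1/2}$ |
| e) | $u_t=-u_{xxxx}-u_{xx}-uu_x$ | $k/2$ | $N^{1/2}$ |

*Table 1: The exponent $\mu$ and the size of $\log(1/\rho)$.*

Rows c)–e) follow from Theorem 2. In row a), $r(\mathfrak m)=1$.

In row b), the Jacobian of $(a_0,a_1)$ has determinant $a_1^3$. Thus $r(\mathfrak m)=2$, and (5) gives $\mu\le k-1$. For the reverse inequality, put $Y=\delta_0+a_0\delta_1$. This derivation commutes with $a_1^{-1}\delta_1$ and satisfies $Y(1/a_1)=1$. It therefore annihilates $a_0$ and

$$b_j=(a_1^{-1}\delta_1)^{j-1}(1/a_1),\qquad2\le j\le k-1.$$

The features are polynomials in $a_0,a_1,b_2,\dots,b_{k-1}$. Replacing $a_1$ by a free parameter gives a curve through $g$, defined over a field annihilated by $Y$. Its ideal has height $k-1$ and $r=1$. Hence $\mu=k-1$, and viscosity lowers the exponent of Burgers' equation from $k-1$ to $k/2$.

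## 5 Discussion

Hauger et al. (2024) point out that an inconclusive test may reflect the problem rather than the algorithm. Theorem 4 locates this boundary for polynomial libraries. When both of its parts apply, no method can reduce the number of digits required by finite differences and a singular value test by more than a factor $O(\log D)$. For analytic solutions in the setting of Theorem 2 with $k>n+1$, the test needs only $O(N\log^{n+1}N)$ samples.

The Jacobian criterion keeps a role when it fails. It corresponds to the term $\mathfrak p=\mathfrak m$ in (5), so the Jacobian rank always bounds the exponent from below. For nondegenerate equations of order at least two this bound is exact. Inviscid Burgers shows that it need not be exact for first-order equations.

The results have limitations. They are asymptotic in $D$, and the constants are not explicit. The error bound in Theorem 4(a) presupposes a Gevrey bound on the solution. The lower bound on $\rho$ covers rational and almost all real coefficients, and we do not know whether it holds for all real coefficients. The upper bound requires analyticity, and the competing solutions of Theorem 4(b) are local. Finally, we study uniqueness in the full library, and a sparsity assumption can change the threshold.

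## 6 Conclusion

We determined, up to a logarithm in the number of digits, the precision at which a typical analytic solution identifies a polynomial evolution equation. The exponent is given by an algebraic formula for vanishing orders at a generic point. For nondegenerate equations of order at least two and more than $n+1$ features, this formula reduces to $N^{1/(n+1)}$ digits for a library of $N$ terms.
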